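\documentclass[runningheads,a4paper]{llncs}
\usepackage{amssymb,amsmath}

\newcommand{\AR}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\dfn}{\rightsquigarrow}
\newcommand{\RR}{\mathcal{RR}}
\newcommand{\rr}{\mathrm{rr}}
\newcommand{\co}{\mathrm{co}}
\newcommand{\gr}{\mathrm{gr}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\Req}{\mathrm{Req}}
\newcommand{\Src}{\mathrm{Src}}
\newcommand{\SP}{\Sigma_2^p}
\newcommand{\g}[1]{\mathsf{#1}}

\begin{document}
\mainmatter
\title{Summarization of argument graphs: the hardness of preserving root reasons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Summarization of argument graphs}
\institute{}
\maketitle

\begin{abstract}
A summary of an argument graph should be small, and should give the arguments of interest the same root reasons as the original. We study how hard it is to find one. Under complete semantics, checking root equivalence is coNP-complete, and deciding whether a summary with a given number of arguments exists is $\SP$-complete. Our main result is that, under complete, preferred and stable semantics, it is $\SP$-hard even to approximate the least number of arguments within a factor $N^\delta$, where $N$ is the size of the graph and $\delta>0$ is a constant. This holds whether or not the summary may use new arguments. It also holds for acyclic graphs under grounded semantics, if root reasons must be preserved under outside attacks on given arguments. The proof rests on an unconditional lower bound on the size of root equivalent graphs.
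\end{abstract}

\section{Introduction}

An argument graph \cite{dung} often contains many more arguments than its reader cares about. Summarization replaces it by a smaller graph that behaves in the same way on the arguments of interest \cite{io}. Liao and van der Torre \cite{lt} proposed that a summary should preserve why these arguments are accepted. They follow the defense relation backwards to initial and self-defending arguments, which they call \emph{root reasons}. Two small examples show what this requirement allows and what it forbids.
\[
\F_1:\ e\to o'\to f\to o\to b \qquad\qquad \F_2:\ e\to o\to b
\]

First, the only root reason for $b$ in $\F_1$ is $e$. The same is true in $\F_2$, so $o'$ and $f$ can be left out.
\[
\F_3:\ e_1\to o_1\to b_1,\quad e_2\to o_2\to b_2
\qquad\qquad
\F_4:\ e_1,e_2\to o\to b_1,b_2
\]

Second, $\F_4$ is obtained from $\F_3$ by merging $o_1$ and $o_2$. The extensions do not change, but $e_1$ has become a root reason for $b_2$. So an argument can be shared between two lines of defense only if their reasons do not get mixed.

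The examples lead to the basic question about this notion: given a graph and some of its arguments, how small can a summary be, and can a nearly smallest one be found? Earlier work characterizes when two given graphs are interchangeable \cite{ow,io,general}, and studies when rejected arguments can be dispensed with \cite{compact}. To our knowledge, the complexity of finding small summaries that preserve root reasons has not been determined.

We show that the problem is out of reach even for polynomial-time algorithms that may call a SAT solver, unless the polynomial hierarchy collapses. Under complete, preferred and stable semantics, it is $\SP$-hard to tell apart the following two situations for a graph of size $N$ (Theorem~\ref{th-main}). In the first, deleting arguments gives a summary of size at most $M$. In the second, every graph with the right root reasons has more than $N^\delta M$ arguments, whatever new arguments and attacks it uses. Here $\delta>0$ is a small constant. Under complete semantics the exact problem is $\SP$-complete (Theorem~\ref{th-complete}).

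The question is an argumentation counterpart of the minimization problem with which Meyer and Stockmeyer motivated the polynomial hierarchy \cite{ms}. Umans proved $\SP$-hardness of approximation for DNF minimization and related covering problems \cite{umans}, and we start from one of these. For Boolean formulas, exact minimization is $\SP$-complete under Turing reductions \cite{bu}. For multi-output circuits given by truth tables, it is NP-hard under randomized reductions \cite{ilo}. We know of no comparable $\SP$-hardness of approximation for unrestricted circuits. The difficulty there is to prove lower bounds against an arbitrary competitor. In our setting the competitor is an arbitrary argument graph, which can simulate any circuit. Root reasons make a lower bound possible for two reasons: a line of defense survives in every complete extension that contains its root reasons, and two lines of defense that meet pass their reasons on to each other.

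The paper is organized as follows. Section 2 recalls argumentation semantics and root reasons. Section 3 shows that lines of defense persist. Section 4 encodes a covering problem in an argument graph, and Section 5 bounds the size of all graphs that are root equivalent to it. Section 6 derives the complexity results, and Section 7 concludes. Three proofs are given in the Appendix.

\section{Argumentation semantics and root reasons}

An argument graph is a pair $\F=(\AR,\to)$ of a finite set of arguments and an attack relation on it. Its \emph{size} is the number of arguments plus the number of attacks. An argument without attackers is \emph{initial}. A set $E$ \emph{defends} $\alpha$ if each attacker of $\alpha$ is attacked by a member of $E$. A set without internal attacks is \emph{admissible} if it defends all its members, and is a \emph{complete extension} if it consists of exactly the arguments it defends. The least complete extension is \emph{grounded}, the maximal ones are \emph{preferred}, and those that attack every argument outside them are \emph{stable} \cite{dung}. We write $\co$, $\gr$, $\pr$ and $\st$ for these semantics, and $\sigma(\F)$ for the set of extensions under $\sigma$.

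We write $\beta\dfn\alpha$ if $\beta\to\gamma\to\alpha$ for some $\gamma$, and call $(\AR,\dfn)$ the \emph{defense digraph} of $\F$. The defense extensions of \cite{lt} are obtained by restricting this relation to argument extensions and recording the initial arguments \cite[Corollary 3]{lt}. We can therefore state Definitions 10--12 of \cite{lt} directly in terms of argument extensions.

\begin{definition}[Root reasons] \cite{lt}
Let $E$ be a complete extension of $\F$. A \emph{root} of $E$ is an argument of $E$ that is initial or lies on a $\dfn$-cycle inside $E$, loops included. If $\alpha$ is not initial, $\RR(\alpha,E)$ is the set of roots of $E$ from which a nonempty $\dfn$-walk inside $E$ leads to $\alpha$. If $\alpha$ is initial, $\RR(\alpha,E)=\{\text{\o}\}$, where {\o} is a special symbol. Finally, $\rr^\F_\sigma(\alpha)=\{\RR(\alpha,E)\mid E\in\sigma(\F)\}$.
\end{definition}

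As in the formal definition of \cite{lt}, all roots count here, whether or not they are arguments of interest.

\begin{definition}[Root equivalence and summarization] \cite{lt}
Let $B$ be a nonempty set of arguments common to $\F$ and $\HH$. The two graphs are \emph{root equivalent on $B$} under $\sigma$ if $\rr^\F_\sigma(\alpha)=\rr^\HH_\sigma(\alpha)$ for all $\alpha\in B$. The graph $\F$ is a \emph{summarization} of $\HH$ if its arguments form a proper subset of those of $\HH$ and the two graphs are root equivalent on that subset.
\end{definition}

\begin{example}\label{ex-roots}
Let $\F_5$ have the attacks $x\leftrightarrow\bar x$, $x\to o$, $e\to o$ and $o\to b$. Its complete extensions are $\{e,b\}$, $\{e,b,x\}$ and $\{e,b,\bar x\}$. Since $x\dfn x$, the argument $x$ is a root whenever it is accepted. Hence $\rr^{\F_5}_\co(b)=\{\{e\},\{e,x\}\}$.
\end{example}

The two notions give two optimization problems, each with input $\HH$ and $B$. One asks for a summarization of $\HH$ that contains $B$ and has as few arguments as possible. The other asks for any graph that is root equivalent to $\HH$ on $B$ and has as few arguments as possible. In the second problem, the arguments outside $B$ may be new and may behave in any way.

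\section{Persistence of root reasons}

Let $E$ be a complete extension and let $\alpha\in E$ be non-initial. Write $U(\alpha,E)$ for the set of arguments from which $\alpha$ is reachable by a $\dfn$-walk inside $E$, including $\alpha$ itself. Call a set \emph{closed} if it contains every argument it defends. Every complete extension is closed.

\begin{lemma}\label{lem-persist}
The set $U=U(\alpha,E)$ is admissible, $\RR(\alpha,E)$ is the nonempty set of roots of $E$ in $U$, and every closed set that includes $\RR(\alpha,E)$ includes $U$.
\end{lemma}

\begin{proof}
Each attacker of an argument $z\in U$ is attacked by some $\beta\in E$. Then $\beta\dfn z$, so $\beta\in U$. Thus $z$ is defended by its $\dfn$-predecessors in $U$, and $U$ is admissible. Following predecessors backwards from $\alpha$ leads to an initial argument or to a cycle, so $U$ contains a root. The roots in $U$ are exactly the members of $\RR(\alpha,E)$, because $\alpha$ itself is a root only if it lies on a cycle. The other members of $U$ lie on no cycle inside $E$, so they can be ordered topologically. By induction along this order, each of them belongs to any closed set that contains the roots in $U$. \qed
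\end{proof}

\begin{example}
Add to $\F_5$ an argument $z$ attacked by $x$. One might hope to use $z$ as a test for the absence of $x$. But $z$ is accepted only together with $\bar x$, and then $\bar x$ is a root reason for every accepted argument $\alpha$ with $z\dfn\alpha$. So a graph in which $\bar x$ is never a root reason for $b$ cannot use this test in defending $b$.
\end{example}

Under complete semantics, the lemma makes root equivalence checkable with one call to a SAT solver.

\begin{proposition}\label{prop-conp}
Under complete semantics, root equivalence on $B$ is in $\mathrm{coNP}$.
\end{proposition}

\begin{proof}
We show that $R\in\rr^\F_\co(\alpha)$ can be decided in polynomial time. This suffices, since non-equivalence is then witnessed by some $\alpha\in B$ and a complete extension of one graph whose root reasons for $\alpha$ do not occur in the other.

The case of initial $\alpha$ is trivial. Otherwise, by Lemma~\ref{lem-persist}, $\emptyset\in\rr^\F_\co(\alpha)$ iff $\alpha$ is outside the grounded extension. For a nonempty set $R$ of arguments, compute the least closed set $X\supseteq R$, and accept iff $X$ is a complete extension with $\RR(\alpha,X)=R$. This test is sound. Conversely, let $R=\RR(\alpha,E)$ and $U=U(\alpha,E)$. Then $R\subseteq U\subseteq X\subseteq E$. So $X$ is the least closed superset of the admissible set $U$, and is complete by Dung's fundamental lemma \cite{dung}. Every walk inside $E$ that ends in $U$ lies in $U$, and therefore $\RR(\alpha,X)=R$. \qed
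\end{proof}

\section{Encoding covers in argument graphs}

Let $\Phi=(\varphi_1,\dots,\varphi_r)$ be a list of 3-DNF formulas over variables $y_1,\dots,y_\ell$ whose disjunction is a tautology. A set $I\subseteq\{1,\dots,r\}$ is a \emph{cover} if $\bigvee_{i\in I}\varphi_i$ is a tautology. Let $\tau$ be the least size of a cover, and let $n$ be the length of $\Phi$. We assume $n\ge3$ and $1\le r,\ell\le n$. We use the hardness of this problem, known as \textsc{Succinct Set Cover}; see also \cite{su}.

\begin{theorem}[Umans \cite{umans}]\label{th-umans}
There is a constant $\varepsilon>0$ such that, given $\Phi$ and $k\ge1$, it is $\SP$-hard to distinguish $\tau\le k$ from $\tau>n^\varepsilon k$.
\end{theorem}

We turn $\Phi$ into a graph with many initial arguments, called sources, and equally many targets. Informally, a number of \emph{items} may each ask that the sources become root reasons for the targets according to a certain permutation. To do so, an item must choose an assignment $y$ and hold a \emph{seat} in row $i$ for every $i$ such that $\varphi_i(y)$ is true. Each seat has an expensive \emph{router}, which carries out the permutation of the item holding it. The routers in the rows of a cover are enough to serve all items.

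Formally, put
\[
p=64n^6,\qquad m=32pn^5,\qquad Q=2^d,
\]
where $d$ is least with $2^d\ge m^2n$. The rows are $1,\dots,r$, and each row has $p$ seats. The items form a set $J\subseteq\{0,1\}^d$ of size $m$ that contains the all-zero and the all-one vector. We write $\oplus$ for addition of vectors modulo 2, and $1_h$ for the $h$-th unit vector.

We first describe a monotone circuit. Its \emph{fixed inputs}, which are always true, are $\top$ and the \emph{sources} $u_a$ for $a\in\{0,1\}^d$. Its other inputs form the set $C$ of \emph{controls}. For each item $j$ these are $\g{pos}_{j,t}$ and $\g{neg}_{j,t}$ for $t\le\ell$, and $\g{hold}_{j,s}$ for each seat $s$. For literals, let $\g{opp}_j(y_t)=\g{neg}_{j,t}$ and $\g{opp}_j(\neg y_t)=\g{pos}_{j,t}$.

\begin{definition}[Circuit of $\Phi$]
The \emph{common gates} are
\begin{align*}
\g{all}&=\top\vee\bigvee_{x\in C}x,\qquad\qquad
\g{flood}=\g{clash}\wedge\bigvee_a u_a,\\
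\g{act}_j&=\bigwedge_{t\le\ell}(\g{pos}_{j,t}\vee\g{neg}_{j,t})\ \wedge\
\bigwedge_{i\le r}\ \bigwedge_{\text{terms }\kappa\text{ of }\varphi_i}
\Bigl(\bigvee_{\lambda\in\kappa}\g{opp}_j(\lambda)\vee\bigvee_{s\text{ in row }i}\g{hold}_{j,s}\Bigr),
\end{align*}
together with all gates $\g{pos}_{j,t}\wedge\g{neg}_{j,t}$, all gates $\g{hold}_{j,s}\wedge\g{hold}_{j',s}$ with $j\ne j'$, and the disjunction $\g{clash}$ of the gates of these two kinds.

The \emph{router} of a seat $s$ has the following gates, for $j\in J$, $1\le h\le d$, $e\in\{0,1\}$ and $a\in\{0,1\}^d$, where $w_{s,0,a}$ stands for $u_a$:
\begin{align*}
\g{own}_{s,j}&=\g{act}_j\wedge\g{hold}_{j,s}, &
\g{bit}_{s,h,e}&=\bigvee_{j\in J:\ j_h=e}\g{own}_{s,j},\\
g_{s,h,a,e}&=\g{bit}_{s,h,e}\wedge w_{s,h-1,a}, &
w_{s,h,a}&=g_{s,h,a,0}\vee g_{s,h,a\oplus1_h,1}.
\end{align*}
The \emph{targets} are the gates $v_b=\g{all}\vee\g{flood}\vee\bigvee_s w_{s,d,b}$ for $b\in\{0,1\}^d$.
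\end{definition}

A router is the familiar logarithmic-depth shifting network (cf.\ \cite{pv}). Every gate is a conjunction of one or more nonempty disjunctions, which we call its \emph{clauses}.

\begin{definition}[Argument graph of $\Phi$]
The graph $\HH$ has an argument for each input, each gate and each clause of each gate. A clause attacks its gate and is attacked by its members. Each control $x$ has a further argument $\bar x$, with $x\leftrightarrow\bar x$. The set $B$ consists of $\top$, the sources and the targets. For a set $I$ of rows, $\HH_I$ is the induced subgraph obtained by deleting the gates and clauses of all routers in rows outside $I$.
\end{definition}

The graph $\HH$ is bipartite, its only cycles are the mutual attacks $x\leftrightarrow\bar x$, and it can be built in time polynomial in $n$.

For $c\subseteq C$, evaluate the circuit with exactly the controls in $c$ set to true. Let $\Src(b,c)$ be the set of all sources if $\g{clash}$ is true, and $\{u_{b\oplus j}\mid \g{act}_j\text{ is true}\}$ otherwise. The next lemma, proved in the Appendix, describes the root reasons.

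\begin{lemma}\label{lem-graph}
Let $\sigma\in\{\co,\pr,\st\}$ and let $I$ be a cover.
\begin{enumerate}
\item For each $c\subseteq C$, some $E\in\sigma(\HH)$ has $E\cap C=c$.
\item If $E\in\sigma(\HH)$ and $E\cap C=c$, then $\RR(v_b,E)=\{\top\}\cup c\cup\Src(b,c)$.
\item Restriction is a bijection from $\sigma(\HH)$ to $\sigma(\HH_I)$ that preserves the root reasons of every argument of $\HH_I$.
\item The size of $\HH_I$ is $O(Qp|I|d)$.
\end{enumerate}
\end{lemma}

So a small cover gives a small summary. The next section shows that, up to a logarithmic factor, no graph does better.

\section{The size of root equivalent graphs}

We first extract from any root equivalent graph a system of paths that do not mix their reasons.

\begin{definition}[Request]
A \emph{request} is a triple $\theta=(j,y,T)$, where $j$ is an item, $y\in\{0,1\}^\ell$, and $T$ consists of exactly one seat from each row $i$ such that $\varphi_i(y)$ is true. We say that $\theta$ \emph{contains} the seats in $T$. Two requests are \emph{compatible} if they have different items and no common seat.
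\end{definition}

A request contains at most $n$ seats. Let $c(\theta)$ consist of the controls $\g{pos}_{j,t}$ with $y_t=1$, $\g{neg}_{j,t}$ with $y_t=0$, and $\g{hold}_{j,s}$ with $s\in T$. If $\theta$ and $\theta'$ are equal or compatible, with items $j$ and $j'$, then the definition of the circuit gives
\begin{equation}\label{eq-src}
\Src\bigl(b,c(\theta)\cup c(\theta')\bigr)=\{u_{b\oplus j},u_{b\oplus j'}\}.
\end{equation}

\begin{definition}[Routing]
Consider a digraph $(V,\dfn)$ that contains the sources and the targets. A \emph{routing} assigns to each $a\in\{0,1\}^d$ and each request $\theta$ with item $j$ a path $P(a,\theta)$ from $u_a$ to $v_{a\oplus j}$, subject to the following condition. If $\theta$ and $\theta'$ are equal or compatible, with items $j$ and $j'$, and some walk from $u_a$ to $v_b$ uses only vertices of the paths $P(\cdot,\theta)$ and $P(\cdot,\theta')$, then $a\oplus b\in\{j,j'\}$.
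\end{definition}

\begin{lemma}\label{lem-routing}
If $\F$ is root equivalent to $\HH$ on $B$ under $\sigma\in\{\co,\pr,\st\}$, then the defense digraph of $\F$ has a routing.
\end{lemma}

\begin{proof}
Root equivalence forces $\top$ and the sources to be initial in $\F$, so they belong to every complete extension. By Lemma~\ref{lem-graph}, for each $b$ and $c$ the graph $\F$ has a complete extension $E_{b,c}$ with
\[
\RR(v_b,E_{b,c})=\{\top\}\cup c\cup\Src(b,c).
\]
In particular $c\subseteq E_{b,c}$. Given $a$ and $\theta$ with item $j$, put $b=a\oplus j$. By (\ref{eq-src}), $u_a$ is a root reason for $v_b$ in $E_{b,c(\theta)}$. Let $P(a,\theta)$ be a path from $u_a$ to $v_b$ inside that extension. By Lemma~\ref{lem-persist}, this path lies in every complete extension that includes $c(\theta)$.

Now take a walk from $u_a$ to $v_b$ as in the definition of a routing, and put $c=c(\theta)\cup c(\theta')$. The walk lies inside $E_{b,c}$, so $u_a\in\Src(b,c)$. By (\ref{eq-src}), $a\oplus b\in\{j,j'\}$. \qed
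\end{proof}

For the rest of the section, fix a digraph $(V,\dfn)$ with a routing. Let $\Req(z,a)$ be the set of requests $\theta$ such that $z$ lies on $P(a,\theta)$. We want to recognize the vertices that act like part of the router of a seat. For this we use sunflowers \cite{er}, a standard tool in monotone complexity since \cite{razborov}. Arguments about crossing paths are standard for rectifier networks \cite{js}. Put $L=n+3$.

\begin{definition}[Core]
A seat $s$ is a \emph{core} of $(z,a)$ if $\Req(z,a)$ has $L$ requests with distinct items such that no seat other than $s$ is contained in two of them. The vertex $z$ is \emph{broad} for $a$ if $(z,a)$ has at least two cores.
\end{definition}

\begin{example}\label{ex-ends}
If $\Req(z,a)$ has $L$ pairwise compatible requests, then every seat is a core of $(z,a)$. Since $m,p\ge L$, this shows that $u_a$ is broad for $a$. On the other hand, if a target $v_b$ lies on $P(a,\theta)$, then the routing condition forces the item of $\theta$ to be $a\oplus b$. So no target is broad for $a$.
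\end{example}

A core restricts how the other sources can use a vertex and its successors.

\begin{lemma}\label{lem-core}
Let $z=\beta$ or $\beta\dfn z$, and let $a'\ne a$.
\begin{enumerate}
\item Every request in $\Req(z,a')$ contains every core of $(\beta,a)$.
\item If $\beta$ is broad for $a$, then $(z,a')$ has no core.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $\theta'\in\Req(z,a')$ has item $j'$ and does not contain the core $s$ of $(\beta,a)$. Consider $L$ requests that witness this core. Each of the at most $n$ seats of $\theta'$ lies in at most one of them, and at most two of them have item $j'$ or $a\oplus a'\oplus j'$. So one of them, $\theta$, is compatible with $\theta'$ and has an item $j\ne a\oplus a'\oplus j'$. Follow $P(a,\theta)$ to $\beta$, and then $P(a',\theta')$ from $z$ to $v_{a'\oplus j'}$. The routing condition gives $a\oplus a'\oplus j'\in\{j,j'\}$. This contradicts $a\ne a'$ and the choice of $\theta$.

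If $\beta$ is broad for $a$, it follows that all requests in $\Req(z,a')$ have two seats in common. Hence $(z,a')$ has no core. \qed
\end{proof}

The next lemma, proved in the Appendix, says that a vertex that is not broad serves few requests apart from those containing its core.

\begin{lemma}\label{lem-thin}
Suppose that $z$ is not broad for $a$. Then there are at most $2L^2n$ \emph{exceptional items} and at most $L^2n^2$ \emph{exceptional pairs} of distinct seats such that each request in $\Req(z,a)$ has an exceptional item, contains an exceptional pair, or contains a core of $(z,a)$.
\end{lemma}

\begin{theorem}\label{th-lower}
A digraph with a routing has more than $Qp\tau/4$ vertices. Hence, under complete, preferred or stable semantics, every graph that is root equivalent to $\HH$ on $B$ has more than $Qp\tau/4$ arguments.
\end{theorem}

\begin{proof}
The second claim follows from the first by Lemma~\ref{lem-routing}. For the first, suppose that $|V|\le Qp\tau/4$, and put $K=p\tau/2\le pn/2$. We find a source with few vertices of its own, and then a request that this source cannot route.

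\medskip\noindent\emph{Choosing the source.}
Call $z$ \emph{reserved} for $a$ if $(z,a)$ has a core and no $(z,a')$ with $a'\ne a$ has one. A vertex is reserved for at most one $a$. By Lemma~\ref{lem-core}, a vertex that is broad for $a$ is reserved for $a$.

Call $z$ \emph{special} for $a$ if there are a request $\theta_a\in\Req(z,a)$ and a seat $s_a$ not contained in $\theta_a$ such that $s_a$ is contained in every request of $\Req(z,a')$, for all $a'\ne a$. If $z$ is special for both $a$ and $a'\ne a$, then $\theta_a$ contains $s_{a'}$ but not $s_a$. So the seats $s_a$ are distinct, and each $\theta_a$ contains all of them but one. Therefore $z$ is special for at most $n+1$ values of $a$.

Give $z$ weight $1$ for $a$ if it is reserved for $a$, and a further weight $1/(n+1)$ if it is special for $a$. The total weight is at most $2|V|\le QK$. So we can fix an $a$ with at most $K$ reserved vertices and at most $(n+1)K$ special vertices. From now on, \emph{broad}, \emph{reserved} and \emph{special} refer to this $a$.

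\medskip\noindent\emph{Choosing the request.}
For a reserved vertex $z$ that is not broad, $(z,a)$ has exactly one core. \emph{Mark} this seat. At most $K$ seats are marked, so fewer than $\tau$ rows have more than $p/2$ marked seats. These rows do not form a cover. Choose an assignment $y$ that falsifies $\varphi_i$ for all of them.

Draw a request $\theta=(j,y,T)$ at random. The item $j$ is uniform in $J$. Independently, in each row $i$ such that $\varphi_i(y)$ is true, take a uniformly random unmarked seat. Each such row has at least $p/2$ unmarked seats, so $T$ contains a given pair of distinct seats with probability at most $4/p^2$.

For each broad vertex, fix two of its cores. We exclude two events:
\begin{itemize}
\item[(i)] $T$ contains both fixed cores of some broad vertex;
\item[(ii)] for some special vertex that is not broad, $\theta$ has an exceptional item or contains an exceptional pair, in the sense of Lemma~\ref{lem-thin}.
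\end{itemize}
Using $L\le2n$ and $n+1\le2n$, the probability that one of them occurs is at most
\[
\frac{4K}{p^2}+(n+1)K\Bigl(\frac{2L^2n}{m}+\frac{4L^2n^2}{p^2}\Bigr)
\le\frac{2n}{p}+\frac{8pn^5}{m}+\frac{16n^6}{p}
\le\frac1{32}+\frac14+\frac14<1.
\]
Fix a request $\theta$ for which neither occurs.

\medskip\noindent\emph{The contradiction.}
By Example~\ref{ex-ends}, $P(a,\theta)$ starts at a broad vertex and ends at one that is not broad. So it has an arc $\beta\dfn z$ where $\beta$ is broad and $z$ is not. Since (i) fails, $T$ misses some core of $(\beta,a)$. By Lemma~\ref{lem-core}(1), this core is contained in every request of $\Req(z,a')$, for all $a'\ne a$. As $\theta\in\Req(z,a)$, the vertex $z$ is special.

Since (ii) fails, Lemma~\ref{lem-thin} shows that $T$ contains a core $s$ of $(z,a)$. By Lemma~\ref{lem-core}(2), no $(z,a')$ with $a'\ne a$ has a core. So $z$ is reserved and not broad, and $s$ is marked. But $T$ contains only unmarked seats. \qed
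\end{proof}

\section{Complexity of summarization}

Lemma~\ref{lem-graph} and Theorem~\ref{th-lower} determine the size of the best summary of $\HH$ up to a factor $O(\log n)$. This gives our main result.

\begin{theorem}\label{th-main}
There is a constant $\delta>0$ such that, for each $\sigma\in\{\co,\pr,\st\}$, the following problem is $\SP$-hard under polynomial-time many-one reductions. Given an argument graph $\HH$ of size $N$, a set $B$ of its arguments and a number $M$, distinguish between these cases:
\begin{itemize}
\item some induced subgraph of $\HH$ of size at most $M$ contains $B$ and is a summarization of $\HH$ under $\sigma$;
\item every argument graph that is root equivalent to $\HH$ on $B$ under $\sigma$ has more than $N^\delta M$ arguments.
\end{itemize}
This holds even if $\HH$ is bipartite and its only cycles are mutual attacks.
\end{theorem}

\begin{proof}
Take $(\Phi,k)$ from Theorem~\ref{th-umans}. By repeating one formula and halving $\varepsilon$, we may assume $\tau<r$. We may also assume that $n$ is large. Build $\HH$ and $B$ as in Section 4, and let $M=C_0Qpkd$, where $C_0$ is the constant implicit in Lemma~\ref{lem-graph}(4).

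If $\tau\le k$, let $I$ be a smallest cover. By Lemma~\ref{lem-graph}, $\HH_I$ is a summarization of $\HH$ of size at most $M$, and it contains $B$.

If $\tau>n^\varepsilon k$, then by Theorem~\ref{th-lower} every graph that is root equivalent to $\HH$ on $B$ has more than $Mn^\varepsilon/(4C_0d)$ arguments. We have $d=O(\log n)$ and $N\le n^{C_1}$ for an absolute constant $C_1$. So $\delta=\varepsilon/(2C_1)$ works. \qed
\end{proof}

In the first case of the reduction, root reasons are preserved extension by extension, for every argument that is kept. In the second, even the sets $\rr_\sigma(\alpha)$ for $\alpha\in B$ cannot be matched by a small graph. So the hardness applies to every notion of summary between these two, and it does not matter whether attacks are counted along with arguments.

\begin{corollary}
Unless $\SP=\mathrm{P}^{\mathrm{NP}}$, no polynomial-time algorithm with an NP oracle approximates the optimum of either problem of Section 2 within a factor $N^\delta$, under complete, preferred or stable semantics.
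\end{corollary}

Under complete semantics we can state the complexity exactly.

\begin{theorem}\label{th-complete}
Under complete semantics, deciding root equivalence on $B$ is $\mathrm{coNP}$-complete. Moreover, given $\HH$, $B$ and $M$, each of the following questions is $\SP$-complete:
\begin{itemize}
\item Is some graph with at most $M$ arguments root equivalent to $\HH$ on $B$?
\item Does $\HH$ have a summarization that contains $B$ and has at most $M$ arguments?
\end{itemize}
\end{theorem}

\begin{proof}
Root equivalence is in coNP by Proposition~\ref{prop-conp}. For hardness, let $\varphi$ be a 3-DNF formula, and take $\Phi=(\varphi,\ y_1\vee\neg y_1)$ and $I=\{1\}$. If $\varphi$ is a tautology, then $\HH_I$ and $\HH$ are root equivalent on $B$. Otherwise some request $\theta$ has no seat in row 1. Under $c(\theta)$, the gate $\g{flood}$ and all router gates of $\HH_I$ are false. So $\{\top\}\cup c(\theta)$ is a set of root reasons for $v_b$ in $\HH_I$. By Lemma~\ref{lem-graph}(2), it is not one in $\HH$.

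Both questions are $\SP$-hard by Theorem~\ref{th-main}. For membership, it is enough to consider graphs with no more arguments than $\HH$. Guess one and apply Proposition~\ref{prop-conp}. \qed
\end{proof}

Under grounded semantics the two questions are in NP, because there is only one extension and it is easy to compute. The situation changes in the dynamic setting that also motivates \cite{lt}, where a new argument may attack existing ones.

\begin{definition}[Root equivalence under attack]
For a set $Z$ of arguments of a graph $\G$, let $\G^Z$ be $\G$ with a new initial argument $\omega$ that attacks exactly the members of $Z$. Let $B$ and $C$ be sets of arguments common to $\F$ and $\HH$. The two graphs are \emph{root equivalent on $B$ under attacks on $C$} if, for every $Z\subseteq C$, the graphs $\F^Z$ and $\HH^Z$ are root equivalent on $B$ under grounded semantics.
\end{definition}

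\begin{theorem}\label{th-dynamic}
Given $\HH$, $B$, $C$ and $M$, it is $\SP$-complete to decide whether some graph with at most $M$ arguments is root equivalent to $\HH$ on $B$ under attacks on $C$. For some constant $\delta>0$, approximating the least such $M$ within a factor $N^\delta$ is $\SP$-hard, where $N$ is the size of $\HH$. Both statements hold even if $\HH$ is acyclic.
\end{theorem}

The proof uses the same construction and is given in the Appendix.

\section{Conclusions}

We have shown that small summaries that preserve root reasons are $\SP$-hard to find, even approximately, under complete, preferred and stable semantics. The same is true under grounded semantics when outside attacks are allowed. Under complete semantics, finding a summary lies exactly one level of the polynomial hierarchy above checking one.

The hardness comes from the reasons alone. In our graphs every argument of interest is accepted in every extension, so a summary that preserves only acceptance needs no attacks at all. Accordingly, our results say nothing about such summaries. Nor do they cover a variant in which self-defending arguments may be left out of the root reasons, since Lemma~\ref{lem-persist} uses all roots.

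Two questions remain. We have not determined the exact complexity under preferred and stable semantics, where the argument of Proposition~\ref{prop-conp} does not apply. And we have made no attempt to optimize $\delta$, so the best achievable approximation ratio is unknown.

\section*{Appendix}

\noindent 1. Proof of Lemma \ref{lem-graph}

\begin{proof}
We analyze $\HH_I$ for an arbitrary cover $I$. The graph $\HH$ is the case where $I$ consists of all rows.

The pairs $x\leftrightarrow\bar x$ receive no other attacks, and the rest of the graph is acyclic. So the complete extensions correspond bijectively to the choices of $x$, $\bar x$ or neither from each pair. The preferred and the stable extensions correspond to the choices that take an argument from every pair. This proves (1).

Let $E$ be a complete extension and $c=E\cap C$. A gate is in $E$ iff each of its clauses has a member in $E$. By induction, it is in $E$ iff it is true under $c$. The $\dfn$-predecessors of a gate are the members of its clauses, and the only predecessor of a control is the control itself. Hence $\RR(v_b,E)$ is the set of true inputs from which a path of true gates leads to $v_b$.

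Through $\g{all}$, this set contains $\top$ and all of $c$. If $\g{clash}$ is true, it contains every source, through $\g{flood}$. Suppose that $\g{clash}$ is false. Then $\g{flood}$ is false, and for each seat $s$ at most one gate $\g{own}_{s,j}$ is true. If none is, all gates of that router are false. If $\g{own}_{s,j}$ is true, then $\g{bit}_{s,h,e}$ is true iff $e=j_h$. So exactly one source has a path of true gates to $w_{s,d,b}$, namely $u_{b\oplus j}$. Thus only sources in $\Src(b,c)$ are root reasons for $v_b$.

Conversely, let $\g{act}_j$ be true. As $\g{clash}$ is false, exactly one of $\g{pos}_{j,t}$ and $\g{neg}_{j,t}$ is true for each $t$, which defines an assignment $y$. Since $I$ is a cover, $y$ satisfies a term of some $\varphi_i$ with $i\in I$. The clause of $\g{act}_j$ for this term forces $\g{hold}_{j,s}$ to be true for a seat $s$ in row $i$. So $\g{own}_{s,j}$ is true, and $u_{b\oplus j}\in\RR(v_b,E)$. This proves the formula in (2), for $\HH_I$ as well as for $\HH$.

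In both graphs the targets are always accepted and their clauses never are. The other arguments of $\HH_I$ have the same attackers in both graphs, and these attackers are again among those other arguments. So their status and their root reasons are determined by the choice from the pairs, in the same way in both graphs. This proves (3).

The inputs, their partners $\bar x$, the common gates and the targets contribute $O(m^2np+Q)=O(Qp)$ arguments and attacks. Each of the $p|I|$ routers contributes $O(Qd)$, including its attacks on the clauses of the targets. This proves (4). \qed
\end{proof}

\noindent 2. Proof of Lemma \ref{lem-thin}

\begin{proof}
Take a maximal family of pairwise compatible requests in $\Req(z,a)$. It has fewer than $L$ members, because $z$ is not broad. Declare their items exceptional, and let $S$ be the set of their seats, so that $|S|\le Ln$. By maximality, each request in $\Req(z,a)$ has an exceptional item or contains a seat of $S$.

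Now let $s\in S$ be a seat that is not a core of $(z,a)$. Among the requests in $\Req(z,a)$ that contain $s$, take a maximal family with distinct items in which no other seat occurs twice. It has fewer than $L$ members. Declare their items exceptional, and declare $\{s,s'\}$ exceptional for each seat $s'\ne s$ contained in one of them. By maximality, each request in $\Req(z,a)$ that contains $s$ has an exceptional item or contains an exceptional pair.

In total there are at most $L+Ln\cdot L\le2L^2n$ exceptional items and at most $Ln\cdot Ln$ exceptional pairs. \qed
\end{proof}

\noindent 3. Proof of Theorem \ref{th-dynamic}

\begin{proof}
For membership, guess a graph with no more arguments than $\HH$, and compare the grounded root reasons for all $Z\subseteq C$.

For hardness, delete the arguments $\bar x$ from the graphs $\HH$ and $\HH_I$ of Section 4, and let $C$ be the set of controls. The resulting graphs are acyclic. When $\omega$ attacks $C\setminus c$, the accepted controls are exactly those in $c$, and they are initial. Moreover, $\omega$ is not a $\dfn$-predecessor of any gate or input. So the proof of Lemma~\ref{lem-graph} shows that, for every cover $I$, the root reasons for $v_b$ are again $\{\top\}\cup c\cup\Src(b,c)$. This gives the same upper bound as before.

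For the lower bound, let $\F$ be root equivalent to the acyclic graph $\HH$ on $B$ under attacks on $C$. Then $\top$ and the sources are initial in $\F$. Write $\F_c=\F^{C\setminus c}$, and let $E_c$ be its grounded extension. We have
\[
\RR(v_b,E_c)=\{\top\}\cup c\cup\Src(b,c),
\]
and in particular $c\subseteq E_c$. Let $U=U(v_b,E_c)$. Then $\omega\notin U$, since $\omega$ is initial and is not a root reason for $v_b$.

We claim that $U\subseteq E_{c'}$ whenever $c\subseteq c'\subseteq C$. The roots in $U$ are fixed inputs or members of $c$, so they lie in $E_{c'}$. Consider the other members $z$ of $U$ in topological order. An attacker of $z$ in $\F_{c'}$ is also an attacker of $z$ in $\F_c$, so it is attacked by a predecessor of $z$ in $U$. That attack belongs to $\F$, because $\omega\notin U$. By induction $z\in E_{c'}$, which proves the claim.

For a request $\theta$ with item $j$, choose a path $P(a,\theta)$ from $u_a$ to $v_{a\oplus j}$ inside $E_{c(\theta)}$. It avoids $\omega$, and $\omega$ is unattacked, so it is a path in the defense digraph of $\F$. If $\theta$ and $\theta'$ are equal or compatible, the claim places all paths $P(\cdot,\theta)$ and $P(\cdot,\theta')$ inside $E_{c(\theta)\cup c(\theta')}$. By (\ref{eq-src}), these paths form a routing. Theorem~\ref{th-lower} shows that $\F$ has more than $Qp\tau/4$ arguments, and the reduction concludes as in the proof of Theorem~\ref{th-main}. \qed
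\end{proof}

\end{document}
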